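# On the Optimal Rate of Learning the Distribution of a Random Spatial Field with a Location-Unaware Mobile Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise and pollution levels along a route can be monitored by a moving sensor that stores its readings but not its position. The goal is to learn the distribution of the field at each point of the route from $N$ trials. The field is Lipschitz in space, and the sampling locations form an unknown renewal process of rate $n$. The best known error bound for the cumulative distribution function is $O(1/\sqrt n+1/\sqrt N)$. We show that the term $1/\sqrt n$ is not a barrier. As $N\to\infty$, an error of $O(1/n)$ is attainable for every renewal law. For finite $N$ and renewal laws with a bounded density, the minimax error is of order
$$\frac1{\sqrt N}+\frac1{\sqrt{n\log(e+N/n)}}+\frac1n .$$
The same rate is optimal for arbitrary renewal laws when $N$ is at most polynomial in $n$. Our estimator corrects for the unknown sensor motion by using the number of readings taken in each trial.

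## 1 Introduction

A single moving sensor can survey a route that would otherwise need many fixed stations [4]. It is cheaper still if it carries no positioning hardware. Its readings then come in a known order but from unknown locations, and it is natural to ask how much accuracy this costs.

We study this question in the model of Pai and Kumar [1, 2]. A bounded random field $X(s,t)$, Lipschitz in $s\in[0,1]$, is sampled at the points of a renewal process with mean spacing $1/n$. The spacing distribution is unknown. From $N$ independent trials, the cumulative distribution function (CDF) of the field at a location $s$ is to be learned, with error measured in the supremum norm. We obtain three results.

1. As $N\to\infty$, an error of $O(1/n)$ is attainable for every renewal law (Theorem 1). The previous bound was $O(1/\sqrt n)$ [1, Theorem 1].

2. For finite $N$ and spacings with a bounded density, an explicit estimator has error
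$$O\left(\frac1{\sqrt N}+\frac1{\sqrt{n\log(e+N/n)}}+\frac1n\right).$$
For arbitrary spacings, the last term becomes $1/\sqrt{n\log(e+n)}$. If the field does not change during a trial, $N/n$ may be replaced by $N$ (Theorem 2). The previous bound was $O(1/\sqrt N+1/\sqrt n)$ [1, Theorem 2].

3. These rates are optimal up to constants. This holds for all $n$ and $N$ under a bounded density, and for $N$ at most polynomial in $n$ without one. The lower bounds apply even if the renewal law is known (Theorem 3).

*Prior art:* The renewal model for a location-unaware sensor is due to Kumar [3], who considered bandlimited fields. Pai and Kumar [2] introduced the distribution-learning problem and obtained a limiting error of $O(n^{-1/3})$. Pai [1] improved this to $O(n^{-1/2})$ and treated finite $N$. Both works use one reading from each trial, whose location is typically off by order $n^{-1/2}$.

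Removing this error is a form of deconvolution, where Gaussian noise leads to logarithmic rates [5]. For additive Gaussian noise of known size $\sigma$, Durot and Mukherjee [6] prove a Wasserstein lower bound of order $\sigma/\sqrt{\log N}+1/\sqrt N$ and nearly match it. In our problem the noise law is unknown, need not be smooth, and accumulates along the path.

We borrow from mean-based trace reconstruction [7, 8, 9] the idea of inverting a generating function along an arc of the unit circle. The channel is known in those works, whereas here the generating function is learned from the sample counts. The contour shift in Appendix A is a classical tool of renewal theory [10]. Our lower bounds use Le Cam's method with mixtures [12]. One of them uses the familiar splitting of a binomial law into even and odd parts, which also appears in trace reconstruction [11].

## 2 Spatial Field Model

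The field satisfies
$$|X(s,t)|\le b,\qquad |X(s,t)-X(s',t)|\le\alpha|s-s'| .$$
In [1] the time index is suppressed and one CDF is attached to each location. We make this precise by assuming that $X(s,t)$ has the same CDF $F_s$ at all sampling times of a trial. The dependence across time is otherwise arbitrary, and no stationarity in space is assumed.

As the bounds of [1] also require, $F_s$ has a bounded density. We denote the bound by $L$ and assume $2bL>1$, since otherwise $F_s$ could only be uniform on $[-b,b]$.

Let $\mathcal F$ be the class of these fields. Let $\mathcal F_0\subset\mathcal F$ consist of the random fields that do not change with time during a trial. The Lipschitz property gives $F_{s'}(x)\le F_s(x+\alpha|s-s'|)$, and hence
$$|F_s(x)-F_{s'}(x)|\le\alpha L|s-s'|. \tag{1}$$

## 3 Location-Unaware Sampling Model

The sensor takes readings at fixed times $t_1<t_2<\cdots$ and at locations $S_k=\theta_1+\dots+\theta_k$. The spacings are i.i.d., with
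$$0<\theta_k\le\lambda/n,\qquad \mathbb E\theta_k=1/n,\qquad n\ge\lambda>1 .$$
They are independent of the field, as is implicit in the proof of [1, Lemma 1]. A trial yields $Y_k=X(S_k,t_k)$ for $k=1,\dots,M$, where $M=\max\{k:S_k\le1\}$. We observe $N\ge2$ i.i.d. trials.

It is convenient to stretch the path to $[0,n]$. Put
$$\vartheta_k=n\theta_k,\qquad T_k=nS_k,\qquad M(u)=\max\{k\ge0:T_k\le u\},$$
so that $M=M(n)$. The law $\mu$ of $\vartheta_1$ belongs to the class $\mathcal M$ of laws on $(0,\lambda]$ with mean one. Let $\mathcal M_B\subset\mathcal M$ consist of the laws with a density bounded by $B$. The triangular law simulated in [1] lies in $\mathcal M_1$.

We write $\|\cdot\|$ for the supremum norm in $x$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $b,\alpha,L,\lambda$, and on $B$ when the class $\mathcal M_B$ is used.

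## 4 Distribution Learning of the Field

We use two standard facts about empirical processes.

**Proposition 1** ([13], [14]).

(a) *The empirical CDF $F_N$ of $N$ i.i.d. variables with CDF $F$ satisfies $\mathbb P(\|F_N-F\|>z)\le2e^{-2Nz^2}$. In particular, $\mathbb E\|F_N-F\|\le C/\sqrt N$.*

(b) *Let $\xi_1,\dots,\xi_N$ be i.i.d. bounded right-continuous random functions. Suppose that the vector $(\xi_l(x))_{l\le N}$ takes at most $R$ values as $x$ varies. Then*
$$\mathbb E\Big\|\frac1N\sum_l\xi_l-\mathbb E\xi_1\Big\|\le C\sqrt{\frac{\log 2R}{N}}\,\Big(\mathbb E\Big\|\frac1N\sum_l\xi_l^2\Big\|\Big)^{1/2}.$$

Part (a) is the DKW inequality. Part (b) is symmetrization followed by the maximal inequality for finitely many sub-Gaussian variables.

We begin with the limit $N\to\infty$. Keep only the trials whose count equals the smallest observed count $\hat m$. Let $F^*_{s,N}$ be the empirical CDF of reading number $\lfloor(\hat m-1)s\rfloor+1$ over these trials.

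**Theorem 1.** *For every field in $\mathcal F$ and every $\mu\in\mathcal M$, almost surely,*
$$\limsup_{N\to\infty}\ \sup_{s\in[0,1]}\|F^*_{s,N}-F_s\|\le\frac{3\alpha L\lambda}{n}.$$

*Proof.* Let $\vartheta^*\le\lambda$ be the essential supremum of $\vartheta_1$. The probability $\mathbb P(M\le m)=\mathbb P(T_{m+1}>n)$ is positive exactly when $(m+1)\vartheta^*>n$. So the smallest count with positive probability is $m_*=\lfloor n/\vartheta^*\rfloor\ge1$.

On $\{M=m_*\}$ we have $T_{m_*+1}>m_*\vartheta^*$, that is, $\sum_{j\le m_*+1}(\vartheta^*-\vartheta_j)<\vartheta^*$. The summands are nonnegative, so
$$(k-1)\vartheta^*<T_k\le k\vartheta^*\qquad(1\le k\le m_*).$$
For $k=\lfloor(m_*-1)s\rfloor+1$ this gives $|T_k-(m_*-1)s\vartheta^*|\le\lambda$. Since $|(m_*-1)\vartheta^*-n|\le2\lambda$, we get $|S_k-s|\le3\lambda/n$.

Almost surely $\hat m=m_*$ for all large $N$. By the Glivenko–Cantelli theorem, $F^*_{s,N}$ converges to $\mathbb E[F_{S_k}\mid M=m_*]$, uniformly in $x$ and in the finitely many values of $k$. The result follows from (1). ∎

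The trials used in Theorem 1 can be very rare. For finite $N$ we use the following estimator. Fix a parameter $\Lambda\ge1$, and set $h=\sqrt{n/\Lambda}$ and $y=ns$. Fix also a smooth even real function $\chi$, supported in $[-1,1]$, with $\chi(0)=1$.

*Calibration.* Let $\hat G(w)$ be the average of $e^{wM}$ over the first $\lfloor N/2\rfloor$ trials. Define the complex curve $\hat w$ by
$$\hat G(\hat w(\omega))=e^{in\omega},\qquad \hat w(0)=0,\qquad|\omega|\le1/h. \tag{2}$$
More precisely, $\hat w$ is the solution of $\hat w'=in\hat G(\hat w)/\hat G'(\hat w)$ that starts at $0$. If this solution does not exist on the whole interval, the estimator returns $0$.

*Weighting.* Define
$$A_k=\frac12-\frac1{2\pi}\,\mathrm{p.v.}\!\int\chi(h\omega)\,e^{k\hat w(\omega)-i\omega y}\,\frac{d\omega}{i\omega}. \tag{3}$$
These weights are real, because $\hat w(-\omega)=\overline{\hat w(\omega)}$. Put $I_k(x)=\mathbb I(Y_{\min(k,M)}\le x)$. Let $\tilde F_s(x)$ be the average, over the remaining trials, of
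$$I_1(x)+\sum_{k=1}^{M-1}A_k\big(I_{k+1}(x)-I_k(x)\big). \tag{4}$$
The estimator $\hat F_s$ is $\tilde F_s$ clipped to $[0,1]$. It does not use $\mu$, and it uses $n$ only through the frequency cutoff $n/h$.

The idea is that (2), although imposed only at the end of the path, makes $\mathbb E e^{\hat w(\omega)M(u)}$ comparable to $e^{i\omega u}$ at every point $u$. Then (3) is a Fourier inversion formula for a step at $y$. On average, (4) therefore adds up the increments of the CDF between the start of the path and the location $s$.

To state all cases together, put
$$\Lambda_1=\begin{cases}\log(e+N/n)&\text{for }\mathcal F,\\ \log(e+N)&\text{for }\mathcal F_0,\end{cases}\qquad
\Lambda_2=\begin{cases}\log(e+n)&\text{for }\mathcal M,\\ n&\text{for }\mathcal M_B,\end{cases}$$
and
$$\rho(n,N)=\frac1{\sqrt N}+\frac1{\sqrt{n\Lambda_1}}+\frac1{\sqrt{n\Lambda_2}} .$$

**Theorem 2.** *Fix one of the field classes $\mathcal F,\mathcal F_0$ and one of the sampling classes $\mathcal M,\mathcal M_B$. Take $\Lambda=1$ if $N<n$, and $\Lambda=\max\{1,c_0\min(\Lambda_1,\Lambda_2)\}$ otherwise, where $c_0$ is a sufficiently small constant. Then for every field and renewal law in these classes, and every $s\in[0,1]$,*
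$$\mathbb E\|\hat F_s-F_s\|\le C\rho(n,N).$$

*Proof.* The error is at most one, so we may assume that $n$ exceeds a large constant. For $0\le u\le n$ define
$$G_u(w)=\mathbb E e^{wM(u)},\qquad H_u(w)=\mathbb E\big[e^{wM(u)};\,T_1\le u<T_M\big].$$
These functions coincide when $\lambda\le u\le n-\lambda$. The first lemma says that they are nearly exponential in $u$. It is proved in Appendix A.

**Lemma 1.** *There are constants $r_0,c_1>0$ and a function $\psi$, depending on $\mu$, with the following properties. The function $\psi$ is analytic on $|w|\le r_0$, is real for real $w$, and satisfies $|\psi(w)-w|\le C|w|^2$.*

(a) *For real $|t|\le r_0$ and $u\ge0$, $\mathbb Ee^{tM(u)}\le Ce^{u\psi(t)}$. Also, $\mathbb P(M>k)\le Ce^{-ck}$ for $k\ge2n$.*

(b) *If $n$ is large, $1\le\Lambda\le c_1\Lambda_2$, $|w|\le8/h$ and $0\le u\le n$, then*
$$|G_u(w)e^{-u\psi(w)}-1|\le\tfrac14,\qquad |H_u(w)e^{-u\psi(w)}|\le Ch .$$

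We take $c_0\le c_1$. For large $n$ we then have $1\le\Lambda\le c_0\Lambda_2$ and $c_0^{-1/2}\le h\le\sqrt n$. In particular, $h$ may be assumed to exceed any given constant.

**Lemma 2.** *There is an event $\mathcal E$, determined by the calibration trials, with $\mathbb P(\mathcal E^c)\le Ce^{C\Lambda}/N$. On $\mathcal E$, the curve $\hat w$ exists and extends analytically to the complex disc $|\omega|<2/h$, where*
$$|\hat w(\omega)|\le\frac4h,\qquad|\hat w(\omega)-i\omega|\le\frac C{h^2},\qquad|\psi(\hat w(\omega))-i\omega|\le\frac1n. \tag{5}$$

*Proof.* Let $D(w)=(\hat G(w)-G_n(w))e^{-n\psi(w)}$. For $|w|=8/h$, Lemma 1(a) gives
$$\mathbb E|D(w)|^2\le\frac CN\exp\big(n\psi(2\operatorname{Re}w)-2n\operatorname{Re}\psi(w)\big)\le\frac{Ce^{C\Lambda}}N .$$
By Cauchy's formula, $\sup_{|w|\le4/h}|D|^2$ is at most four times the mean of $|D|^2$ over the circle $|w|=8/h$. Markov's inequality now gives the probability bound for $\mathcal E=\{\sup_{|w|\le4/h}|D|\le1/4\}$.

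On $\mathcal E$, Lemma 1(b) gives $|\hat Ge^{-n\psi}-1|\le1/2$ for $|w|\le4/h$. Using the principal logarithm, put $\Psi=\psi+n^{-1}\log(\hat Ge^{-n\psi})$. Then
$$\hat G=e^{n\Psi},\qquad\Psi(0)=0,\qquad|\Psi-\psi|\le1/n,\qquad|\Psi(w)-w|\le C/h^2 .$$
If $|\omega|<2/h$ and $|w|=4/h$, then $|w-i\omega|>2/h>C/h^2$. By Rouché's theorem, the equation $\Psi(w)=i\omega$ has exactly one root in $|w|<4/h$, and this root is simple. It is therefore analytic in $\omega$. It vanishes at $\omega=0$, solves the differential equation defining $\hat w$, and satisfies (5). ∎

Write $\sigma(t)=(1+|t|/h)^{-2}$ and
$$\mathcal A[Q](t)=\frac{Q(0)}2-\frac1{2\pi}\,\mathrm{p.v.}\!\int\chi(h\omega)Q(\omega)e^{i\omega t}\frac{d\omega}{i\omega}.$$

**Lemma 3.** *If $Q$ is analytic and $|Q|\le R$ on $|\omega|<2/h$, then for all real $t$,*
$$\Big|\int\chi(h\omega)Q(\omega)e^{i\omega t}d\omega\Big|\le\frac{CR}h\sigma(t),\qquad\big|\mathcal A[Q](t)-Q(0)\mathbb I(t<0)\big|\le CR\,\sigma(t).$$

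*Proof.* By scaling, take $h=1$. Cauchy's estimates bound $Q'$ and $Q''$ by $CR$ on $[-1,1]$. The first inequality follows by integrating by parts twice.

For the second, write $Q=Q(0)+\omega Q_1$. Schwarz's lemma gives $|Q_1|\le R$, so the first inequality handles the term $\omega Q_1$. For the constant term, $\mathcal A[1](t)=\int_t^\infty\check\chi$, where $\check\chi$ is the inverse Fourier transform of $\chi$. This is an even Schwartz function with integral one, which gives the bound. ∎

We now condition on the calibration trials and assume that $\mathcal E$ holds. We have $A_k=\mathcal A[Q_k](k-y)$ with $Q_k=e^{k(\hat w-i\omega)}$. Also,
$$A_k-A_{k+1}=\frac1{2\pi}\int\chi(h\omega)\,Q_k(\omega)\,\frac{e^{\hat w(\omega)}-1}{i\omega}\,e^{i\omega(k-y)}d\omega .$$
By (5), $|Q_k|\le e^{Ck/h^2}$. By (5) and Schwarz's lemma, $|(e^{\hat w}-1)/\omega|\le C$. So Lemma 3 yields
$$|A_k-\mathbb I(k<y)|+h|A_k-A_{k+1}|\le Ce^{Ck/h^2}\sigma(k-y). \tag{6}$$
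Since $h$ is large, the exponential moments in Lemma 1(a) justify the interchanges of expectation and integration below.

*Bias.* Fix $x$ and let $f(u)=F_{u/n}(x)$. By (1), $f$ is Lipschitz with $|f'|\le\alpha L/n$. Given the locations, $I_k(x)$ has mean $f(T_k)$ for $k\le M$. Since $M(u)=k$ on $[T_k,T_{k+1})$,
$$\mathbb E\tilde F_s(x)=\mathbb Ef(T_1)+\int_0^nf'(u)\beta(u)\,du,\qquad\beta(u)=\mathbb E\big[A_{M(u)};\,T_1\le u<T_M\big].$$
By (3), $\beta(u)=\mathcal A[Q](u-y)$, where
$$Q(\omega)=H_u(\hat w)e^{-i\omega u}=\big(H_u(\hat w)e^{-u\psi(\hat w)}\big)\,e^{u(\psi(\hat w)-i\omega)} .$$
By (5), the last factor has modulus at most $e$.

For $\lambda\le u\le n-\lambda$, we have $Q(0)=1$, and $|Q|\le C$ by Lemma 1(b). Lemma 3 then gives $|\beta(u)-\mathbb I(u<y)|\le C\sigma(u-y)$. On the two end intervals, of total length $2\lambda$, the same lemmas give $|\beta(u)|\le Ch$. Since $f(y)=f(0)+\int_0^yf'$ and $\int\sigma=2h$,
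$$\|\mathbb E\tilde F_s-F_s\|\le\frac{Ch}n=\frac C{\sqrt{n\Lambda}}. \tag{7}$$

*Fluctuation.* Let $D_k$ be the average of $I_k-\mathbb EI_k$ over the second group of trials. Then
$$\tilde F_s-\mathbb E\tilde F_s=D_1+\sum_{k\ge1}A_k(D_{k+1}-D_k).$$
Let $m=\lceil2n\rceil$. We have $\mathbb E\|D_{k+1}-D_k\|\le2\mathbb P(M>k)$. By (6) and Lemma 1(a), the terms with $k\ge m$ therefore contribute at most $Ce^{-cn}$.

The remaining terms equal $\sum_{k=1}^ma_kD_k$, where $a_1=1-A_1$, $a_m=A_{m-1}$, and $a_k=A_{k-1}-A_k$ otherwise. By (6), $|a_k|\le Ce^{C\Lambda}\sigma(k-y)/h$ for $1<k<m$. For $k=1$ and $k=m$, the same bound holds without the factor $1/h$. Hence
$$\sum_{k=1}^ma_k=1,\qquad\sum_{k=1}^m|a_k|\,(1+|k-y|/h)^{1/2}\le Ce^{C\Lambda}. \tag{8}$$
Apply Proposition 1(a) to each $D_k$, and add (7) and $\mathbb P(\mathcal E^c)$. This gives the unconditional bound
$$\mathbb E\|\hat F_s-F_s\|\le\frac C{\sqrt{n\Lambda}}+\frac{Ce^{C\Lambda}}{\sqrt N}. \tag{9}$$

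If $N<n$, then $\Lambda=1$ and (9) is at most $C/\sqrt N$. Suppose that $N\ge n$. The first term of (9) is at most $C\rho$. For small $c_0$ we have $e^{C\Lambda}\le Ce^{\Lambda_1/8}$. For the class $\mathcal F$, the second term is then at most $Cn^{-1/2}(N/n)^{-3/8}\le C/\sqrt{n\Lambda_1}$. This proves the theorem for $\mathcal F$.

*Fields in $\mathcal F_0$, with $N\ge n$.* Now the readings that define $I_k$ and $I_j$ differ by at most $\alpha\lambda|k-j|/n$. Each has a density bounded by $L$, so
$$\mathbb P(I_k(x)\ne I_j(x))\le C|k-j|/n .$$
The function $(I_k-I_j)^2$ is the difference of the CDF indicators of the smaller and the larger of these two readings. By Proposition 1(a), its empirical mean has expected supremum at most $C|k-j|/n+C/\sqrt N$.

Take $j=\lfloor y\rfloor+1$ and apply Proposition 1(b) with $R=2N+1$. Since $h\le\sqrt n$ and $N\ge n$,
$$\mathbb E\|D_k-D_j\|\le C\sqrt{\frac{\log N}N}\;n^{-1/4}\,(1+|k-y|/h)^{1/2}.$$
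Write $\sum a_kD_k=D_j+\sum a_k(D_k-D_j)$ and use (8). The second term of (9) can then be replaced by
$$\frac C{\sqrt N}+Ce^{C\Lambda}n^{-1/4}\sqrt{\frac{\log N}N},$$
which also dominates $\mathbb P(\mathcal E^c)$. As $e^{C\Lambda}\le CN^{1/8}$ and $N\ge n$, the last term is at most $Cn^{-1/2}N^{-1/8}\sqrt{\log N}\le C/\sqrt{n\Lambda_1}$. ∎

In each of the four cases, $\rho(n,N)$ is of smaller order than $1/\sqrt n+1/\sqrt N$ whenever $n\to\infty$ and $N/n\to\infty$.

The usual median argument gives a bound in the high-probability form of [1]. Split the trials into $J=\lceil8\log(1/\delta)\rceil\le N/2$ groups, and take the pointwise median of the $J$ estimates. By Markov's inequality, each estimate has error at most $4C\rho(n,\lfloor N/J\rfloor)$ with probability at least $3/4$. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of them do. The median then satisfies the same bound.

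## 5 Limits of Distribution Learning with a Location-Unaware Sensor

Let $a_0=\min(1/2,\lambda-1)$, and let $\mu_0$ be the uniform law on $[1-a_0,1+a_0]$. It belongs to $\mathcal M_B$ whenever $B\ge1/(2a_0)$.

**Theorem 3.** *Let $\mu=\mu_0$, and fix one of the classes $\mathcal F,\mathcal F_0$. Every estimator $\hat F$, even one that knows $\mu$, satisfies*
$$\sup_X\ \sup_{s\in[0,1]}\mathbb E\|\hat F_s-F_s\|\ge c\left(\frac1{\sqrt N}+\frac1{\sqrt{n\Lambda_1}}+\frac1n\right),$$
*where $X$ ranges over the chosen class.*

*Proof.* Fix $\kappa_0\in(1,2bL)$. Let $\Gamma(z)=b(2\Phi(z/\kappa_0)-1)$, where $\Phi$ is the standard normal CDF. Then $|\Gamma|\le b$ and $0<\Gamma'\le b$. For a standard normal $Z$ and a real number $v$, a change of variables shows that the density of $\Gamma(Z+v)$ is at most
$$\frac{\kappa_0}{2b}\exp\frac{v^2}{2(\kappa_0^2-1)}.$$
We use fields of the form
$$X(s,t_k)=\Gamma\big(Z_k+g(ns)\big). \tag{10}$$
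Here each $Z_k$ is standard normal. The function $g$ may be random, is independent of $(Z_k)$, is bounded by $\varepsilon$, and is $(\varepsilon/n)$-Lipschitz. For a small constant $\varepsilon$, these fields lie in $\mathcal F$. They lie in $\mathcal F_0$ if all $Z_k$ equal a single variable $Z$.

Suppose that two such fields have $g(ns)=0$ and $g(ns)=d>0$, respectively, almost surely. Their values of $F_s(0)$ differ by $\Phi(0)-\Phi(-d)\ge cd$. Suppose also that the two laws of the $N$ trials are within total variation distance $1/2$. Then Le Cam's two-point inequality [12] shows that the risk is at least $cd$. We call this a *hard pair with gap $d$*.

First take $Z_k=Z$, and compare $g=0$ with $g=\varepsilon/\sqrt N$. The Kullback–Leibler divergence for $N$ trials is $\varepsilon^2/2$. By Pinsker's inequality this is a hard pair, which gives the term $1/\sqrt N$.

Next take $Z_k=Z$, and compare $g=0$ with $g(u)=\varepsilon(1/2-u)_+/n$ at $s=0$. Since $T_1\ge1/2$, the observations have the same law. This gives the term $1/n$, even with infinitely many trials.

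The middle term comes from two hard pairs at $s=1/2$, constructed in Appendices B and C.

**Lemma 4.** *If $n$ is large and $n\le N\le e^{cn}$, then $\mathcal F_0$ contains a hard pair with gap at least $c/\sqrt{n\log N}$.*

**Lemma 5.** *If $n$ is large and $n\le N\le n^2$, then $\mathcal F$ contains a hard pair with gap at least $c/\sqrt{n\log(e+N/n)}$.*

If $n$ is bounded or $N<n$, the middle term is dominated by the other two. For $\mathcal F_0$ this also holds when $N>e^{cn}$, so Lemma 4 completes that case. For $\mathcal F$, Lemma 5 covers $n\le N\le n^2$. When $N>n^2$, we have $\log(e+N/n)\ge\frac12\log(e+N)$, and the bound for $\mathcal F_0$ suffices. ∎

Thus $\rho(n,N)$ is the minimax rate over $\mathcal M_B$, with $B\ge1/(2a_0)$, for all $n$ and $N$. It is also the minimax rate over $\mathcal M$ when $N\le n^A$ for a fixed $A$, because then $\Lambda_1$ is at most a constant multiple of $\Lambda_2$. The order $1/n$ in Theorem 1 is optimal as well.

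## 6 Conclusion

A location-unaware sensor can learn the distribution of a Lipschitz field at a resolution finer than the typical error in its sample locations. (i) The limiting error improves from the $O(1/\sqrt n)$ of [1] to the optimal $O(1/n)$. (ii) For finitely many trials and spacings with a bounded density, the minimax error is of order $N^{-1/2}+(n\log(e+N/n))^{-1/2}+n^{-1}$. The ratio $N/n$ is replaced by $N$ for fields that stay fixed during a trial. In the worst case, not knowing the renewal law costs only a constant factor.

For arbitrary renewal laws, our finite-sample bounds match when $N$ is at most polynomial in $n$. We have not determined the minimax rate over that class for larger $N$.

## References

[1] M. Pai. On learning the distribution of a random spatial field in a location-unaware mobile sensing setup. arXiv:2311.02464, 2023.

[2] M. Pai and A. Kumar. Distribution learning of a random spatial field with a location-unaware mobile sensor. *NeurIPS*, 2019.

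[3] A. Kumar. On bandlimited field estimation from samples recorded by a location-unaware mobile sensor. *IEEE Trans. Inform. Theory*, 63:2188–2200, 2017.

[4] J. Unnikrishnan and M. Vetterli. Sampling and reconstruction of spatial fields using mobile sensors. *IEEE Trans. Signal Process.*, 61:2328–2340, 2013.

[5] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19:1257–1272, 1991.

[6] C. Durot and D. Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306, 2024.

[7] A. De, R. O'Donnell and R. Servedio. Optimal mean-based algorithms for trace reconstruction. *STOC*, 2017.

[8] F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*, 2017.

[9] M. Cheraghchi, J. Downs, J. Ribeiro and A. Veliche. Mean-based trace reconstruction over oblivious synchronization channels. arXiv:2102.09490, 2021.

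[10] C. Stone. On moment generating functions and renewal theory. *Ann. Math. Statist.*, 36:1298–1301, 1965.

[11] J. Rivkin, G. Valiant and P. Valiant. A generalized trace reconstruction problem: recovering a string of probabilities. Preprint, 2024.

[12] A. Tsybakov. *Introduction to Nonparametric Estimation*, Chapter 2. Springer, 2009.

[13] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283, 1990.

[14] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix A: Proof of Lemma 1

Let $\tilde\mu(p)=\mathbb Ee^{-p\vartheta_1}$ and $\kappa=-\log\tilde\mu$. Since $\vartheta_1\le\lambda$ has mean one, there is $p_0=p_0(\lambda)\le1/2$ such that, on $|p|\le p_0$, the function $\kappa$ is analytic with
$$|\kappa'(p)-1|\le1/2,\qquad |\kappa(p)-p|\le C|p|^2 .$$
Let $\psi$ be its inverse on a small disc $|w|\le r_0(\lambda)$. Then $\psi$ has the stated properties, and $e^w\tilde\mu(\psi(w))=1$.

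*Part (a).* The process $e^{wk-\psi(w)T_k}$ is Wald's martingale, with mean one. Stop it at $\tau=M(u)+1$, and note that $0<T_\tau-u\le\lambda$. For real $w=t$, Fatou's lemma gives $\mathbb Ee^{t\tau-\psi(t)T_\tau}\le1$, which implies the first bound. For the second, fix a small $t>0$ with $\psi(t)\le3t/2$. Markov's inequality gives $\mathbb P(M>k)\le Ce^{-tk/4}$ for $k\ge2n$.

*Part (b) for $\mathcal M$.* For fixed $u$ and complex $w$, the stopped martingale is dominated by a multiple of $e^{r_0\tau}$. This is integrable by (a), so $\mathbb Ee^{w\tau-\psi(w)T_\tau}=1$. Hence
$$G_u(w)e^{-u\psi(w)}-1=\mathbb E\Big[e^{wM(u)-u\psi(w)}\big(1-e^{w-\psi(w)(T_\tau-u)}\big)\Big].$$
The factor in parentheses has modulus at most $C/h$. By (a), for small $c_1$,
$$\mathbb E\big|e^{wM(u)-u\psi(w)}\big|\le Ce^{Cn|w|^2}\le Ce^{C\Lambda}\le Cn^{1/4}.$$
For large $n$ we have $h\ge n^{1/3}$, and both claims follow.

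*Part (b) for $\mathcal M_B$.* We first bound $\tilde\mu$ away from the origin. Let $|\omega|\ge p_0/2$. For any phase $\phi$ and small $\eta>0$, the set of $t\in[0,\lambda]$ for which $\omega t-\phi$ is within $\eta$ of $2\pi\mathbb Z$ has length at most $C\eta$. For a small constant $\eta$, its $\mu$-measure is at most $1/2$. Hence $|\tilde\mu(i\omega)|\le(1+\cos\eta)/2$.

The derivative of $\tilde\mu$ is bounded near the imaginary axis. So there is a constant $0<\gamma\le p_0/2$ with
$$|\tilde\mu(p)|\le1-c\qquad\text{for }|\operatorname{Re}p|\le\gamma,\ |\operatorname{Im}p|\ge p_0/2 .$$
For $|p|\le p_0$ we have instead
$$|1-e^w\tilde\mu(p)|=|1-e^{\kappa(\psi(w))-\kappa(p)}|\ge c|p-\psi(w)| .$$
Consequently there is a constant $r_1>0$ such that the following holds for $|w|\le r_1$. We have $|\psi(w)|\le\gamma/2$. The only zero of $1-e^w\tilde\mu(p)$ in the strip $|\operatorname{Re}p|\le\gamma$ is a simple zero at $\psi(w)$. On the boundary of the strip, $|1-e^w\tilde\mu(p)|\ge c$.

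For $u,v\ge0$, let $G_{u,v}=\mathbb E[e^{wM(u)};\,M(u+v)=M(u)]$ and $g_v(u)=\mathbb P(\vartheta_1>u+v)$. Conditioning on $\vartheta_1$ gives
$$G_{u,v}=g_v(u)+e^w\int_0^uG_{u-t,v}\,\mu(dt).$$
The function $u\mapsto G_{u,v}-g_v(u)$ is continuous and vanishes at $0$. By (a), it is $O(e^{\gamma u/2})$. With $\tilde g_v$ denoting the Laplace transform of $g_v$, its Laplace transform on $\operatorname{Re}p=\gamma$ is
$$\frac{e^w\tilde\mu(p)\,\tilde g_v(p)}{1-e^w\tilde\mu(p)} .$$
By Plancherel's theorem, $\tilde\mu$ and $\tilde g_v$ have $L^2$ norm at most $C$ on the lines $\operatorname{Re}p=\pm\gamma$. So the transform has $L^1$ norm at most $C$ there. By the Riemann–Lebesgue lemma, it tends to zero uniformly in the strip as $|\operatorname{Im}p|\to\infty$.

We may therefore invert the transform and move the contour to $\operatorname{Re}p=-\gamma$. This gives
$$\Big|G_{u,v}-\frac{\tilde g_v(\psi(w))}{\kappa'(\psi(w))}\,e^{u\psi(w)}\Big|\le Ce^{-\gamma u}.$$
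Thus $|G_{u,v}e^{-u\psi(w)}|\le C$ for all $u,v\ge0$ and $|w|\le r_1$.

For $v=0$, this expression is $G_u(w)e^{-u\psi(w)}$, which equals one at $w=0$. Schwarz's lemma gives $|G_u(w)e^{-u\psi(w)}-1|\le C|w|$. Since $8/h\le8\sqrt{c_1}$, the first claim holds for small $c_1$. The second follows from $H_u=G_{u,0}-G_{u,n-u}$ when $u\ge\lambda$, and from (a) when $u<\lambda$. ∎

## Appendix B: Proof of Lemma 4

Under $\mu_0$ all spacings lie in $[1/2,3/2]$. Their characteristic function $\varphi$ satisfies
$$|\varphi(\omega)|=\Big|\frac{\sin a_0\omega}{a_0\omega}\Big|\le\min\Big\{e^{-c\min(\omega^2,1)},\frac C{|\omega|}\Big\}. \tag{11}$$
Let $q_k$ be the density of $T_k$. Let $P_j(u)=\mathbb P(M(u)=j)$, extended by zero to $u<0$. Their Fourier transforms are $\varphi^k$ and $\varphi^j\eta$, where $\eta(\omega)=\int_0^\infty e^{i\omega u}\,\mathbb P(\vartheta_1>u)\,du$ has modulus at most one.

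Let $J$ be the least even integer above $C_1\log N$, for a large constant $C_1$. The assumption on $N$ lets us take $J\le n/64$. In this appendix put $h=\sqrt{n/J}$, so that $h\ge8$ and $Jh\le n/8$. Define the triangular wave
$$\Delta(v)=\operatorname{dist}(v,2h\mathbb Z)\,\mathbb I(0\le v\le Jh).$$
Let $\Xi$ be a Binomial$(J,1/2)$ variable, conditioned to be even under the first hypothesis and odd under the second. In (10) take $Z_k=Z$ and
$$g(u)=\frac\varepsilon n\Delta(u-W),\qquad W=\frac n2-h\Xi .$$
Then $g(n/2)=0$ under the first hypothesis, and $g(n/2)=\varepsilon/\sqrt{nJ}$ under the second. The difference $\nu$ between the two laws of $W$ satisfies $|\hat\nu(\omega)|=2|\sin(h\omega/2)|^J$.

Let $k=\lfloor n/4\rfloor$, so that $T_k\le3n/8\le W$. Let $\tau$ be the first index with $T_\tau-W>Jh$. For large $n$ we have $T_\tau\le3n/4$. All readings up to index $k$, and all readings from index $\tau$ on, equal $\Gamma(Z)$. So under both hypotheses the trial is the same function of
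$$Z,\qquad V=T_k-W,\qquad(\vartheta_{k+1},\dots,\vartheta_\tau),\qquad M-\tau .$$

The variable $Z$ is independent of the others. Given $W$, the variable $V$ has density $q_k(v+W)$. Given $(V,W)$, the law of the listed spacings depends only on $V$. Together with $V$, these spacings determine $V'=T_\tau-W$. Given all of this, $M-\tau=j$ with probability $P_j(n-W-V')$.

Only $-n/2\le V\le0$ and $n/8\le j\le2n$ can occur. The total variation distance for one trial is therefore at most
$$Cn^2\sup_{v,\,v',\ j\ge n/8}\Big|\int q_k(v+u)P_j(n-u-v')\,\nu(du)\Big| .$$
By Fourier inversion, the absolute value of the integral is at most
$$\iint|\varphi(\omega)|^k|\varphi(\omega')|^j\,|\hat\nu(\omega'-\omega)|\,d\omega\,d\omega' .$$
If $|\omega|,|\omega'|\le1/(2h)$, then $|\hat\nu(\omega'-\omega)|\le2^{1-J}$. Otherwise, (11) gives $|\varphi(\omega)|^{k-2}|\varphi(\omega')|^{j-2}\le e^{-cn/h^2}=e^{-cJ}$. Since $\int|\varphi|^2\le C$, the double integral is at most $Ce^{-cJ}$.

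For $N$ trials, the distance is at most $CNn^2e^{-cJ}\le CN^3e^{-cJ}$. This is at most $1/2$ when $C_1$ is large. ∎

## Appendix C: Proof of Lemma 5

We keep the notation $\varphi,\eta,q_k,P_j$ of Appendix B. The constants in the estimates below do not depend on $\varepsilon$.

Let $(Z_k)$ be the stationary Gaussian autoregression with covariance $r^{|j-k|}$, where $r=1-n^{-1/2}$. Put $K^2=C_2\log(e+N/n)$, for a large constant $C_2$. In (10), compare the zero function with
$$g(u)=\frac{\varepsilon}{4K\sqrt n}\cos(Kz)\,e^{-z^2},\qquad z=\frac{u-n/2}{\sqrt n}.$$
The gap at $s=1/2$ is $\varepsilon/(4K\sqrt n)$. Direct calculation gives
$$|g'(u)|\le\frac\varepsilon ne^{-z^2/2},\qquad|\hat g(\omega)|\le\varepsilon\,e^{-(\sqrt n|\omega|-K)^2/4}. \tag{12}$$

Under the second hypothesis, a trial is equivalent to $M$ and $(Z_k+v_k)_{k\le M}$, where $v_k=g(T_k)$. Put $d_k=v_{k+1}-rv_k$. The inverse covariance of $(Z_k)_{k\le M}$ defines the inner product
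$$\langle v,v'\rangle=v_1v_1'+\frac1{1-r^2}\sum_{k<M}d_kd_k' .$$
We have $1-r^2\ge n^{-1/2}$ and $|v_1|\le\varepsilon e^{-cn}$. By (12), and because the spacings lie in $[1/2,3/2]$,
$$|d_k|\le\frac{C\varepsilon}n\,e^{-(T_k-n/2)^2/(4n)},\qquad\sum_k|d_k|\le\frac{C\varepsilon}{\sqrt n},\qquad\langle v,v\rangle\le\frac{C\varepsilon^2}n. \tag{13}$$

The law of $M$ is the same under both hypotheses. Let $v'$ be a conditionally independent copy of $v$ given $M$. Integrating the product of two Gaussian likelihood ratios shows that the $\chi^2$ divergence for one trial is $\mathbb Ee^{\langle v,v'\rangle}-1$. Use $e^x\le1+x+x^2$ for $|x|\le1$, together with
$$\mathbb E[d_kd'_k\mid M]=\mathbb E[d_k\mid M]^2\le\frac{C\varepsilon}n\big|\mathbb E[d_k\mid M]\big| .$$
With (13), this gives
$$\chi^2\le\frac{C\varepsilon^2}{n^2}+\frac{C\varepsilon}{\sqrt n}\,\Sigma,\qquad\Sigma=\sum_{1\le k<m\le2n}\big|\mathbb E[d_k;\,M=m]\big|. \tag{14}$$

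We claim that $\Sigma\le C\varepsilon n^{-1/2}e^{-cK^2}$, and we split the sum into three parts.

First consider the terms with $|m-n|>K\sqrt n$. Hoeffding's inequality gives $\mathbb P(|M-n|>K\sqrt n)\le Ce^{-cK^2}$. By the second bound in (13), these terms satisfy the claimed estimate.

Next consider the terms with $|k-n/2|>K\sqrt n$. The first bound in (13) and Hoeffding's inequality for $T_k$ give $\mathbb E|d_k|\le C\varepsilon n^{-1}e^{-c(k-n/2)^2/n}$. Summing over these $k$ again gives the claimed estimate.

There remain at most $CK^2n$ pairs $(k,m)$. Since $K^2\le C_2\log(e+n)$, they satisfy $k\ge n/4$ and $m-k-1\ge n/4$ for large $n$. We have
$$\mathbb E[g(T_k);M=m]=\int g(u)q_k(u)P_{m-k}(n-u)\,du .$$
Applying Fourier inversion to this identity at $k$ and at $k+1$ gives
$$\big|\mathbb E[d_k;M=m]\big|\le\iint|\hat g(\omega'-\omega)|\,|\varphi(\omega)\varphi(\omega')|^{n/4}\,|\varphi(\omega)-r\varphi(\omega')|\,d\omega\,d\omega' .$$
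If $|\omega|,|\omega'|\le K/(4\sqrt n)$, then $|\hat g(\omega'-\omega)|\le\varepsilon e^{-K^2/16}$ by (12). Otherwise, $|\hat g|\le\varepsilon$ and $|\varphi(\omega)\varphi(\omega')|^{n/8}\le e^{-cK^2}$ by (11). The integral is therefore at most
$$\varepsilon e^{-cK^2}\iint|\varphi(\omega)\varphi(\omega')|^{n/8}\big(|\omega|+|\omega'|+n^{-1/2}\big)\,d\omega\,d\omega'\le C\varepsilon n^{-3/2}e^{-cK^2},$$
where the last step uses (11) again. Summing over the pairs, and absorbing the factor $K^2$ into the exponential, proves the claim.

By (14), $\chi^2\le C\varepsilon^2(n^{-2}+n^{-1}e^{-cK^2})$. For large $C_2$ and $N\le n^2$, this is at most $C\varepsilon^2/N$. The divergence for $N$ trials is then at most $e^{C\varepsilon^2}-1$, which is at most one for small $\varepsilon$. Hence the total variation distance is at most $1/2$. ∎
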